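# Uniqueness of the Bias Corrected MLE in Grouped Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias correction by indirect inference replaces the Maximum Likelihood Estimator (MLE) by the parameter under which the expected MLE equals the observed one. This presumes that the expected MLE determines the parameter. We study when it does in a logistic regression with $N$ binomial observations of $T$ trials each, over parameters with uniformly bounded linear predictors. The MLE is unconstrained whenever every group contains both outcomes, and obeys only a crude bound otherwise. For large $T$ and $N\le T^{5/2}/\log^{10}T$, we prove that the expected MLE is injective for every full-rank design, so the defining equation has at most one solution. For $T^{5/2}\log^{10}T\le N\le T^3$, we construct designs on which, with probability tending to one, it has at least any prescribed number of solutions. These solutions scatter a coefficient with vanishing standard error across $[0,1]$, although the MLE attains the parametric rate in mean squared error of the linear predictors. With $n=NT$, the worst-case threshold for uniqueness is therefore $N=n^{5/7}$, up to logarithmic factors.

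## 1 Introduction

Binary responses are often recorded in groups that share a covariate vector, as in dose-response experiments and contingency tables. The logistic regression model then assumes that the counts $S_i$, $i\in[N]\equiv\{1,\dots,N\}$, are independent with
$$
S_i\sim\text{Binomial}\{T,g(\mathbf x_i^\top\beta^*)\},\qquad g(x)\equiv\frac{e^x}{1+e^x},\tag{1}
$$
where $\mathbf x_i\in\mathbb R^p$ is deterministic. The total sample size is $n=NT$. When $p$ is large, the bias of the MLE $\tilde\beta$ can invalidate inference (see e.g., Neyman and Scott, 1948; Sur and Candès, 2019).

Zhang, Guerrier and Li (2024) address this problem with the Bias Corrected MLE (BC-MLE), defined as the solution $\gamma$ of
$$
\pi(\gamma)=\tilde\beta,\qquad\text{where}\quad\pi(\gamma)\equiv\mathbb E_\gamma(\tilde\beta).\tag{2}
$$
The map $\pi$ is called the *binding function*. The construction comes from indirect inference (Gouriéroux et al., 1993), and (2) is usually solved by the iterative bootstrap (Kuk, 1995). Its bias has been studied in fixed dimension (MacKinnon and Smith, 1998; Guerrier et al., 2019) and in diverging dimension (Guerrier et al., 2020; Zhang et al., 2022).

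Much less is known about whether (2) specifies a single estimator. Injectivity of $\pi$ is typically assumed, or deduced from high-level conditions on the unknown bias function. It can fail for a poorly chosen auxiliary statistic: Liu et al. (2026) give an example based on an inconsistent factor score regression. For the MLE of a correctly specified logistic regression, we know of neither a counterexample nor a result locating the range in which injectivity holds.

### 1.1 Problem formulation

Let $\mathbf X$ be the $N\times p$ design matrix, always of full column rank. We look for solutions of (2) in
$$
\Theta_B\equiv\{\gamma\in\mathbb R^p:\|\mathbf X\gamma\|_\infty\le B\},
$$
with $B$ fixed. This corresponds to the lower bound on the response variances in Assumption 2(v) of Zhang, Guerrier and Li (2024). Since the MLE fails to exist with positive probability, its expectation requires a convention. Our results hold for every convention of the following form.

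**Assumption 1:** The estimator $\tilde\beta$ is a function of $(S_i)_{i\in[N]}$ which equals the MLE when $0<S_i<T$ for all $i$, and which satisfies $\|\mathbf X\tilde\beta\|_\infty\le n$ otherwise.

In the first case, the negative log-likelihood at $\gamma$ is at least $\|\mathbf X\gamma\|_1$, and it equals $n\log2$ at zero. The MLE therefore exists and obeys the same bound. Maximizing the likelihood over $\Theta_n$ is one way to satisfy Assumption 1. The expectation in (2) is exact throughout.

Our question is the following: *how large can $N$ be, relative to $T$, if $\pi$ is to be injective on $\Theta_B$ for every design?*

### 1.2 Main results and contributions

The answer is $N=T^{5/2}$, up to logarithmic factors. Under Assumption 1 and for large $T$, our contributions are as follows.

- When $N\le T^{5/2}/\log^{10}T$, the binding function is injective on $\Theta_B$ for every full-rank design, with any $p\le N$.
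- When $T^{5/2}\log^{10}T\le N\le T^3$, there are designs for which (2) has at least any prescribed number of solutions in $\Theta_2$, with probability tending to one. In these designs $p/n\to0$, and all true success probabilities lie in $[0.26,0.74]$.

The threshold corresponds to $N=n^{5/7}$. It differs from the familiar scales for bias correction, such as $p\ll n^{2/3}$ for the jackknife in regular random designs (Lin et al., 2024) and $p\ll n^{3/4}$ for corrections in stratified models (Sartori, 2003; Hahn and Newey, 2004). In particular, the BC-MLE can cease to be well defined at dimensions where the latter corrections still work in their own models.

### 1.3 Organization and notations

Section 2 presents the uniqueness result, Section 3 gives the construction, and Section 4 concludes. The proofs are collected in the Supplementary Materials at the end of the paper.

We write $\ell\equiv\log T$, $a\equiv T^{-1/2}$ and $\bar Y_i\equiv S_i/T$. Limits are taken as $T\to\infty$ with $N\le T^3$. Scalar functions act on vectors coordinatewise, and $\|\cdot\|$ is the Euclidean norm. A quantity is *polynomial* if it is $O(T^A)$ for some fixed $A$, and *negligible* if it is $O(T^{-A})$ for every fixed $A$. The positive constants $c,C$ may change from line to line.

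## 2 Uniqueness for an arbitrary design

**Theorem 1:** For every $B>0$ there is a $T_0(B)$ such that the following holds. If $T\ge T_0(B)$ and $N\le T^{5/2}/\log^{10}T$, then under Assumption 1 the binding function is injective on $\Theta_B$ for every full-rank design. Consequently, for every data set, (2) has at most one solution in $\Theta_B$.

A natural approach would be to show that the bias $\pi(\gamma)-\gamma$ is a contraction. However, errors of order $1/T$ from many groups can accumulate, and our bounds allow individual fitted predictors to move by about $N/T^2$, which may diverge. The proof instead uses the fact that the fitted predictor is the gradient of a convex function of the counts.

If changing the parameter only translated the law of the counts, convexity would give injectivity at once. But the parameter also changes their variances. We show that the relative size of this second effect is at most
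$$
\frac{N}{T^2}\times\frac1{\sqrt T},
$$
up to logarithms and smaller terms, and that the discreteness of the counts costs no more. This is the origin of the exponent $5/2$.

**Remark 1:** Theorem 1 concerns uniqueness. Existence follows easily in the smaller range $N\le T^2/\log^5T$, provided that $\beta^*\in\Theta_{B-1}$. There, Lemma 1 below gives $\sup_{\gamma\in\Theta_B}\|\mathbf X\{\pi(\gamma)-\gamma\}\|_\infty\to0$ and $\|\mathbf X(\tilde\beta-\beta^*)\|_\infty=o_p(1)$. With probability tending to one, the map $\gamma\mapsto\tilde\beta+\gamma-\pi(\gamma)$ then sends $\Theta_B$ into itself, and Brouwer's theorem provides a solution.

## 3 Multiple solutions above the threshold

Let $\Sigma_n(\gamma)\equiv T\mathbf X^\top\mathrm{diag}\{g'(\mathbf X\gamma)\}\mathbf X$ denote the Fisher information.

**Theorem 2:** Fix an integer $J\ge2$, and let $T\to\infty$ with $T^{5/2}\log^{10}T\le N\le T^3$. There exist full-rank designs with $p/N\to1$, parameters $\beta^*\in\Theta_1$, and a coordinate $\theta$ with true value $\theta^*=0$, such that under Assumption 1:

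1. With probability tending to one, (2) has solutions $\hat\beta^{(1)},\dots,\hat\beta^{(J)}\in\Theta_2$ whose $\theta$-coordinates satisfy
$$\frac{j-1}J<\hat\theta^{(j)}<\frac jJ,\qquad j\in[J].$$
2. The plug-in standard error $[\{\Sigma_n(\gamma)^{-1}\}_{\theta\theta}]^{1/2}$ is $O(T^{-1/2})$, uniformly over $\gamma\in\Theta_2$.
3. The MLE satisfies $N^{-1}\|\mathbf X(\tilde\beta-\beta^*)\|^2=O_p(p/n)$.

Thus solutions with non-adjacent indices give asymptotically disjoint Wald intervals. Every $\hat\beta^{(j)}$ with $j\ge2$ rejects the true hypothesis $\theta=0$ against $\theta>0$, with probability tending to one.

We now describe the design. Put
$$
m=J+1,\quad L=\lceil\ell^{16}\rceil,\quad\delta=L^{-1/4},\quad q=N-4m(L+1),\quad\omega=\frac1{1000m}.
$$
The parameter is $(\alpha_1,\dots,\alpha_q,\theta,\tau,\xi_1,\dots,\xi_m)$, and we abbreviate
$$
\rho\equiv\frac\omega T\sum_{j=1}^q\alpha_j .
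$$
There are three types of groups, with $k\in[m]$ and $e,f\in\{-1,1\}$:

| Type | Index | Groups per index | Linear predictor |
|---|---|---|---|
| I | $j\in[q]$ | $1$ | $\alpha_j$ |
| II | $(k,e,f)$ | $1$ | $\rho+e\kappa_k\theta+fc_k\sqrt{LT}\,\xi_k$ |
| III | $(k,e,f)$ | $L$ | $\tau+e\delta^2\theta+f\,\mathbf 1\{e=\epsilon_k\}\,\delta\xi_k$ |

The constants $\kappa_k\in(0,1]$, $c_k>0$ and $\epsilon_k\in\{-1,1\}$ depend only on $J$ and are chosen in Section B.1. The true parameter has $\theta^*=0$, $\tau^*=1$ and $\xi^*=0$. Among the $\alpha_j^*$, exactly $\lfloor q/3\rfloor$ equal $1$, twice as many equal $-1/2$, and the rest equal $0$. Hence $\rho^*=0$ and $\beta^*\in\Theta_1$.

An intuitive explanation is as follows. The empirical logits of the type I groups have biases of order $1/T$ (see e.g., Gart and Zweifel, 1967). These add up and drive the fitted $\rho$ to order $N/T^2$. At the MLE, the type II groups then contribute noise but almost no curvature. This noise makes $\tilde\xi_k$ fluctuate, with a variance that depends on the true $\theta$. Finally, the type III groups feed $\tilde\xi_k^2$ into $\tilde\theta$. By combining $m$ such contributions, we make the expected value of $\tilde\theta$ oscillate as $\theta$ increases.

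**Remark 2:** In this design the MLE leaves every fixed set $\Theta_R$, but constraining the fit is no remedy. Suppose that $\tilde\beta$ is replaced by the maximizer of the likelihood over $\Theta_R$. It then lies on the boundary of $\Theta_R$ with probability tending to one. The counts $S$ and $T-S$ give opposite fits, and both have positive probability under every $\gamma$. Hence $\|\mathbf X\pi(\gamma)\|_\infty<R$ for every $\gamma$, and with probability tending to one (2) has no solution at all.

## 4 Discussion

For grouped logistic regression with bounded linear predictors, we have located the point at which the expected MLE can stop determining the parameter. The threshold is a worst case over designs, and Theorem 2 does not suggest that multiple solutions are typical. It also does not contradict the results of Zhang, Guerrier and Li (2024), which assume $p^2\log(n)/n\to0$. It does show that their estimator cannot be extended to all regimes with $p/n\to0$ without a further design condition or a rule for choosing a solution.

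Several questions remain open. We have not optimized the logarithmic factors, and we have not proved existence of a solution throughout the range of Theorem 1. Moreover, every binary observation in model (1) has leverage at most $1/T$, so Theorem 2 is also a counterexample among binary designs with small leverage. We do not know whether Theorem 1 extends to that larger class, since our proof uses the replication.

## Supplementary Materials

### A Proof of Theorem 1

Constants in this section depend only on $B$, and $T$ is taken large. We assume $N\le T^{5/2}/\ell^{10}$ and put $M_0\equiv\sqrt T/\ell^6$, so that $N\ell^4/T^2\le M_0$.

#### A.1 A convex representation

Let $\mathcal V$ be the column space of $\mathbf X$ and $\mathbf P$ the orthogonal projection onto it. Define $G$ by $G(0)=1/2$ and
$$
G'(x)=g'(x)+\min\{1,(|x|-n)_+\},
$$
and let $\Lambda$ be a primitive of $G$. For $y\in\mathbb R^N$, put
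$$
\phi(y)\equiv\max_{\eta\in\mathcal V}\Big\{y^\top\eta-\sum_i\Lambda(\eta_i)\Big\}.
$$
The maximizer $\tilde\eta$ is the unique point of $\mathcal V$ with $\mathbf X^\top\{y-G(\tilde\eta)\}=0$. The function $\phi$ is convex, and by the implicit function theorem it is $C^2$ with
$$
\nabla\phi=\tilde\eta,\qquad\nabla^2\phi=\mathbf K\equiv\mathbf X[\mathbf X^\top\mathrm{diag}\{G'(\tilde\eta)\}\mathbf X]^{-1}\mathbf X^\top .
$$
Since $G'\le5/4$ and $\mathrm{diag}(G')^{1/2}\,\mathbf K\,\mathrm{diag}(G')^{1/2}$ is a projection,
$$
\tfrac45\mathbf P\preceq\mathbf K\preceq\mathrm{diag}\{1/G'(\tilde\eta)\}.\tag{A.1}
$$

For $y\in[-1,2]^N$, the vector $\tilde\eta$ is polynomially bounded. Indeed, in the identity $\sum_i\{G(\tilde\eta_i)-y_i\}\tilde\eta_i=0$, a term is at least $|\tilde\eta_i|$ if $|\tilde\eta_i|\ge n+4$, and at least $-Cn$ otherwise.

At $y=\bar Y$ we have $\tilde\eta=\mathbf X\tilde\beta$ whenever $0<S_i<T$ for all $i$. For success probabilities in $[g(-B),g(B)]$, this condition fails with probability at most $2Ne^{-cT}$. We may therefore interchange $\tilde\eta$ and $\mathbf X\tilde\beta$ in the expectations below at a negligible cost.

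#### A.2 Three lemmas

Fix $\eta\in\mathcal V$ with $\|\eta\|_\infty\le B$, a unit vector $u\in\mathbb R^N$, and $\mu\in[g(-B),g(B)]^N$ satisfying
$$
\|\mu-g(\eta)\|^2\le CM_0.\tag{A.2}
$$
Let $S_i\sim\text{Binomial}(T,\mu_i)$ be independent, where $\mu$ need not belong to the model. Let $U_i$ be independent uniform variables on $[-1/2,1/2]$, independent of the counts. Define
$$
Z\equiv\sqrt T(\bar Y-\mu),\qquad Z_{t,r}\equiv Z+taU+ru\qquad(0\le t\le1,\ |r|\le1).
$$
Put $\varphi(z)\equiv T\phi(\mu+az)$, and write $\tilde\eta(z)$ and $\mathbf K(z)$ for the values at $y=\mu+az$. Then $\nabla\varphi=\sqrt T\tilde\eta$ and $\nabla^2\varphi=\mathbf K$. Finally, define the set of *outlying* groups
$$
\mathcal O(z)\equiv\{i:|\tilde\eta_i(z)|>B+2\}.
$$

**Lemma 1:** Let $\mathbf K_\eta\equiv\mathbf X[\mathbf X^\top\mathrm{diag}\{g'(\eta)\}\mathbf X]^{-1}\mathbf X^\top$, $\eta^\circ\equiv\eta+a\mathbf K_\eta Z_{t,r}$ and $D\equiv\tilde\eta(Z_{t,r})-\eta^\circ$. Outside an event of negligible probability, $\|\eta^\circ-\eta\|_\infty\le C\ell a$ and
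$$
\sum_i\min(D_i^2,|D_i|)\le C\{\|\mu-g(\eta)\|^2+N\ell^4/T^2\}.
$$
Consequently, uniformly in $t$ and $r$,
$$
\mathbb E|\mathcal O(Z_{t,r})|+\mathbb E\sum_i(|\tilde\eta_i(Z_{t,r})|-B-2)_+\le CM_0.\tag{A.3}
$$

*Proof.* The rows of $\mathbf K_\eta$ have bounded norm, so the bound on $\eta^\circ-\eta$ follows from Hoeffding's inequality and a union bound. Work on that event and put
$$
y^\circ\equiv\mu+\mathrm{diag}\{g'(\eta)\}(\eta^\circ-\eta).
$$
Then $\mathbf X^\top y^\circ=\mathbf X^\top(\mu+aZ_{t,r})$. Since $D\in\mathcal V$, the score equation gives
$$
\sum_i\{G(\tilde\eta_i)-y_i^\circ\}D_i=0 .
$$
We have $|\eta_i^\circ|\le B+\frac12$ and $y_i^\circ\in[g(-B-\frac12),g(B+\frac12)]$. A term with $|\tilde\eta_i|\ge B+1$ is therefore at least $c|D_i|$. Any other term is at least $cD_i^2-C\{y_i^\circ-g(\eta_i^\circ)\}^2$. By Taylor's theorem,
$$
y_i^\circ-g(\eta_i^\circ)=\mu_i-g(\eta_i)+O(\ell^2/T),
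$$
which proves the bound on $D$. An outlying group has $|D_i|\ge1+(|\tilde\eta_i|-B-2)$. Together with the polynomial bound on the exceptional event, this gives (A.3). ∎

The Hessian can be exponentially large at outlying groups. The next lemma uses monotonicity to bound it on average.

**Lemma 2:** For $0<t\le1$ and $|r|\le1$,
$$
\mathbb E\sum_{i\in\mathcal O(Z_{t,r})}(1+Z_i^2)K_{ii}(Z_{t,r})\le\frac{CT}{t\ell^3}.
$$

*Proof.* Fix $i$ and condition on all other coordinates. As a function of $z_i$,
$$
\chi\equiv\mathrm{sign}(\tilde\eta_i)(|\tilde\eta_i|-B-2)_+
$$
is nondecreasing and locally Lipschitz, with derivative $aK_{ii}\mathbf 1\{i\in\mathcal O\}$ almost everywhere. Given $S_i=j$, the $i$th coordinate of $Z_{t,r}$ is uniform on an interval $I_j$ of length $ta$. These intervals are ordered and do not overlap. Let $\chi_j$ be the average of $\chi$ on $I_j$. For $0<j<T$,
$$
\mathbb E[K_{ii}\mathbf 1\{i\in\mathcal O\}\mid S_i=j]
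=\frac Tt\{\chi(\max I_j)-\chi(\min I_j)\}
\le\frac Tt(\chi_{j+1}-\chi_{j-1}).
$$
The equality holds for all $j$ and $\chi$ is polynomially bounded. Hence the values with $|j-T\mu_i|>\ell\sqrt T$ contribute only a negligible multiple of $1/t$.

For the remaining values, $1+Z_i^2\le2\ell^2$, and the binomial probabilities $p_j$ satisfy $|p_{j\pm1}/p_j-1|\le C\ell a$. Summation by parts, with negligible boundary terms, bounds their contribution by
$$
\frac{2\ell^2T}{t}\,C\ell a\sum_jp_j|\chi_j|\le\frac{C\ell^3\sqrt T}{t}\,\mathbb E|\chi|.
$$
Now average over the other coordinates, sum over $i$ and apply (A.3). ∎

**Lemma 3:** For any $z,z'$, let $H(z',z)\equiv\varphi(z')-\varphi(z)-\nabla\varphi(z)^\top(z'-z)$ and $\mathcal A\equiv\mathcal O(z)\cup\mathcal O(z')$. Then
$$
\sum_i|K_{ii}(z)-K_{ii}(z')|\le\sum_{i\in\mathcal O(z)}K_{ii}(z)+\sum_{i\in\mathcal O(z')}K_{ii}(z')+C|\mathcal A|+Ca\sqrt{NH(z',z)}.
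$$

*Proof.* For positive weights $w$, let $\Pi$ be the projection onto the column space of $\mathrm{diag}(w)^{1/2}\mathbf X$, and let $h_i=\Pi_{ii}$. Then
$$
\partial h_i/\partial\log w_l=\mathbf 1\{i=l\}h_l-\Pi_{il}^2.
$$
Increasing $w_l$ thus raises $h_l$, lowers the other $h_i$, and preserves their sum. A change in $w_l$ alone therefore moves $h$ by at most $2\min(1,|\Delta\log w_l|)$ in the $L_1$-norm.

Use primes for quantities at $z'$, and change the weights from $G'(\tilde\eta)$ to $G'(\tilde\eta')$ one at a time. Since $|(\log g')'|\le1$,
$$
\|h-h'\|_1\le2|\mathcal A|+2\sum_{i\notin\mathcal A}|\tilde\eta_i-\tilde\eta_i'|.
$$
For $i\notin\mathcal A$, the identity $K_{ii}=h_i/g'(\tilde\eta_i)$ gives $|K_{ii}-K_{ii}'|\le C|h_i-h_i'|+C|\tilde\eta_i-\tilde\eta_i'|$. For $i\in\mathcal A$, we bound the difference by $K_{ii}+K_{ii}'$. By (A.1), each of these two terms is at most $C$ unless $i$ is outlying at the corresponding point.

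Finally, the score equation at $z'$ gives
$$
\frac{H(z',z)}T=\sum_i\{\Lambda(\tilde\eta_i)-\Lambda(\tilde\eta_i')-G(\tilde\eta_i')(\tilde\eta_i-\tilde\eta_i')\}\ge c\sum_{i\notin\mathcal A}(\tilde\eta_i-\tilde\eta_i')^2 .
$$
The Cauchy–Schwarz inequality completes the proof. ∎

#### A.3 Local monotonicity

Let $\sigma_i^2\equiv\mu_i(1-\mu_i)$ and $W\equiv\sum_iu_iZ_i/\sigma_i^2$.

**Proposition 1:** Under (A.2), $\ \mathbb E\{W\,u^\top\nabla\varphi(Z)\}\ge\frac15\|\mathbf Pu\|^2-C/\ell$.

*Proof.* Put $s\equiv1/(10\ell)$, and define
$$
F(z)\equiv\frac{\varphi(z+su)-\varphi(z-su)}{2s},\qquad Q(z)\equiv\varphi(z+su)+\varphi(z-su)-2\varphi(z).
$$
By convexity, $u^\top\nabla\varphi$ lies between the backward and forward difference quotients, so
$$
|u^\top\nabla\varphi-F|\le Q/(2s).\tag{A.4}
$$
Let
$$
\bar{\mathbf K}\equiv\frac1{2s}\int_{-s}^s\mathbf K(Z_{1,r})\,dr,\quad\Gamma\equiv\mathbb E(u^\top\bar{\mathbf K}u),\quad b(t)\equiv\mathbb EQ(Z_{t,0}),\quad b^*\equiv\sup_{0\le t\le1}b(t)<\infty.
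$$
By (A.1), $\Gamma\ge\frac45\|\mathbf Pu\|^2$. Since $Q(z)=\int_{-s}^s(s-|r|)\,u^\top\mathbf K(z+ru)u\,dr$, we also have $b(1)\le2s^2\Gamma$.

*Step 1: the smoothed counts.* We use an integration by parts identity of the kind introduced by Stein (1986). Define
$$
V_i\equiv(\tfrac12+U_i)\mu_i(1-\bar Y_i)+(\tfrac12-U_i)(1-\mu_i)\bar Y_i .
$$
For any $C^1$ function $f$,
$$
\mathbb E\{Z_if(Z_i+aU_i)\}=\mathbb E\{V_if'(Z_i+aU_i)\}.
$$
To see this, integrate the right side by parts in $U_i$, using $\partial V_i/\partial U_i=-aZ_i$. The boundary terms cancel because $p_j\mu_i(T-j)=p_{j+1}(1-\mu_i)(j+1)$.

Moreover, $|V_i-\sigma_i^2|\le a|Z_i|$. Put $\zeta_i\equiv u_i(V_i/\sigma_i^2-1)$, so that $|\zeta_i|\le Ca|u_iZ_i|$. Since $\nabla F(Z_{1,0})=\bar{\mathbf K}u$ and $\bar{\mathbf K}\succeq0$,
$$
\mathbb E\{WF(Z_{1,0})\}=\mathbb E\{(u+\zeta)^\top\bar{\mathbf K}u\}\ge\tfrac12\Gamma-\tfrac12\mathbb E(\zeta^\top\bar{\mathbf K}\zeta).
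$$
At each point $Z_{1,r}$, split $\zeta$ into its outlying and non-outlying coordinates. For the latter, use (A.1). For the former, use $|K_{ij}|\le(K_{ii}K_{jj})^{1/2}$, Cauchy–Schwarz and $\|u\|=1$. This gives
$$
\zeta^\top\mathbf K\zeta\le C\|\zeta\|^2+Ca^2\sum_{i\in\mathcal O}Z_i^2K_{ii}.
$$
As $\mathbb E\|\zeta\|^2\le Ca^2$, Lemma 2 yields
$$
\mathbb E\{WF(Z_{1,0})\}\ge\Gamma/2-C\ell^{-3}.\tag{A.5}
$$

*Step 2: the cost of smoothing.* Define $A_t(z)\equiv\mathbb E_U\varphi(z+taU)-\varphi(z)$ and
$$
\Delta\equiv\sup_{0\le t\le1}\sum_\pm\mathbb E|A_t(Z\pm su)-A_t(Z)|.
$$
Differentiating in $t$ and integrating by parts in each $U_i$,
$$
A_t(z)=\frac{a^2}2\int_0^tt'\,\mathbb E_U\sum_i(\tfrac14-U_i^2)K_{ii}(z+t'aU)\,dt'.
$$
Apply Lemma 3 to the points $Z_{t',0}$ and $Z_{t',\pm s}$, noting that $H(z+su,z)+H(z-su,z)=Q(z)$. The factor $t'$ cancels the factor $1/t'$ in Lemma 2. Using also (A.3) and $N\le T^{5/2}$,
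$$
\Delta\le Ca^2\{T\ell^{-3}+M_0+a\sqrt{Nb^*}\}\le C\ell^{-3}(1+b^*).
$$
By definition $|b(t)-b(0)|\le\Delta$, so $b^*\le b(1)+2\Delta$. For large $T$ it follows that $b^*\le2b(1)+C\ell^{-3}$ and $\Delta\le b^*/4+C\ell^{-3}$. Hence
$$
b^*+\Delta\le5s^2\Gamma+C\ell^{-3}.\tag{A.6}
$$

*Step 3: conclusion.* The event $|W|>\ell$ has negligible probability, and $W$, $Q$ and $A_1$ are polynomially bounded. Up to negligible errors, we therefore have
$$
\mathbb E\{|W|Q(Z)\}\le\ell b^*,\qquad\big|\mathbb E[W\{F(Z_{1,0})-F(Z)\}]\big|\le\frac{\ell\Delta}{2s}.
$$
Combining these bounds with (A.4)–(A.6),
$$
\mathbb E\{Wu^\top\nabla\varphi(Z)\}\ge\frac\Gamma2-C\ell^{-3}-\frac\ell{2s}(5s^2\Gamma+C\ell^{-3})\ge\frac\Gamma4-\frac C\ell.\qquad∎
$$

#### A.4 Completion of the proof

Suppose that $\gamma\ne\gamma'$ belong to $\Theta_B$ and that $\pi(\gamma)=\pi(\gamma')$. Put $\eta=\mathbf X\gamma$ and $\eta'=\mathbf X\gamma'$.

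We first show that $\eta$ and $\eta'$ are close. The function $h(x)=\sqrt{1+x^2}-1$ is even, convex and comparable to $\min(x^2,|x|)$. Apply Lemma 1 with $\mu=g(\eta)$ and $t=r=0$. Since $\mathbb E\eta^\circ=\eta$, Jensen's inequality gives
$$
\sum_ih\{\mathbf x_i^\top\pi(\gamma)-\eta_i\}\le CM_0.
$$
The same bound holds for $\gamma'$. By convexity, $\sum_ih\{(\eta_i-\eta_i')/2\}\le CM_0$. As $\|\eta-\eta'\|_\infty\le2B$, this implies $\|\eta-\eta'\|^2\le CM_0$.

Now put $d=g(\eta')-g(\eta)$, $u=d/\|d\|$ and $\mu_\lambda=g(\eta)+\lambda d$ for $0\le\lambda\le1$. Each $\mu_\lambda$ satisfies (A.2), and
$$
\|\mathbf Pu\|\ge\frac{u^\top(\eta'-\eta)}{\|\eta'-\eta\|}\ge4g'(B).
$$
Differentiating the binomial probabilities and applying Proposition 1,
$$
\frac{d}{d\lambda}\mathbb E_{\mu_\lambda}(u^\top\mathbf X\tilde\beta)=\|d\|\sqrt T\,\mathbb E_{\mu_\lambda}(Wu^\top\mathbf X\tilde\beta)\ge\|d\|\Big\{\frac{16g'(B)^2}5-\frac C\ell\Big\}>0
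$$
for $T\ge T_0(B)$. Integrating over $\lambda$ gives $u^\top\mathbf X\{\pi(\gamma')-\pi(\gamma)\}>0$, a contradiction. ∎

### B Proof of Theorem 2

Constants in this section may depend on $J$ and on the fixed numbers $A$ and $\varepsilon_0$ introduced below. Put $M\equiv q/T^2$, so that $M\ge\frac12\sqrt T\ell^{10}$ for large $T$.

Restricted to the rows of types I and III, the columns of $\mathbf X$ are orthogonal, with squared norms $1$, $4mL$, $4m$ and $2\sqrt L$. Hence $\mathbf X$ has full rank, and
$$
\Sigma_n(\gamma)\succeq cT\,\mathbf I\quad\text{whenever the predictors of types I and III are bounded.}\tag{B.1}
$$
This proves part 2.

#### B.1 Choice of the constants

Define
$$
\nu(\rho,\theta)\equiv2\sum_{k,e}g(-\rho-e\kappa_k\theta),\qquad
\psi(\rho,\theta)\equiv2\sum_{k,e}e\kappa_k\,g(\rho+e\kappa_k\theta),
$$
$$
d_k(\rho,\theta)\equiv2\sum_eg'(\rho+e\kappa_k\theta),
$$
and
$$
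\Psi(\theta)\equiv4mg'(1)\theta+\psi(0,\theta)+\sum_{k=1}^mA_k\,g'(\kappa_k\theta),\qquad A_k\equiv-\frac{\epsilon_kc_k^2\,g''(1)}{g'(1)^2}.
$$

The $m$ functions $\kappa\mapsto g'(\kappa j/J)$, $j=0,\dots,J$, are analytic and have distinct exponential decay rates at infinity. They are therefore linearly independent on $(0,1]$, and we can choose $\kappa_1,\dots,\kappa_m\in(0,1]$ so that the matrix $\{g'(\kappa_kj/J)\}_{j,k}$ is invertible. We can then choose the $A_k$ so that
$$
(-1)^j\Psi(j/J)>0,\qquad j=0,\dots,J.\tag{B.2}
$$
After a small perturbation, all the $A_k$ are nonzero. Since $g''(1)\ne0$, they determine $\epsilon_k$ and $c_k$.

#### B.2 Expansion of the MLE

For fixed $A>0$ and $0<\varepsilon_0\le1/2$, let $\mathcal B$ be the compact convex set of parameters of the form
$$
\alpha=\alpha^*+w+\frac{T\rho}{\omega q}\mathbf 1,\qquad\xi_k=\frac{v_k}{c_kT\sqrt L},
$$
with
$$
\sum_jw_j=0,\quad\|w\|_\infty\le T^{-1/4},\quad|\rho|\le\varepsilon_0,\quad|\tau-1|\le\varepsilon_0,\quad|v_k|\le A,\quad\theta\in[0,1].
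$$
For large $T$, we have $\beta^*\in\mathcal B\subset\Theta_2$.

Write $\bar Y^{\rm II}_{kef}$ and $\bar Y^{\rm III}_{kef}$ for the observed proportions, the latter pooled over its $L$ groups. Put
$$
\hat\nu\equiv\sum_{k,e,f}(1-\bar Y^{\rm II}_{kef}),\qquad\hat\psi\equiv\sum_{k,e,f}e\kappa_k\bar Y^{\rm II}_{kef},\qquad R_k\equiv\sqrt T\sum_{e,f}f\,\bar Y^{\rm II}_{kef}.
$$
Under $\gamma\in\mathcal B$, the type II predictors are $\rho+e\kappa_k\theta+fv_ka$. Hence, uniformly on $\mathcal B$,
$$
\mathbb ER_k=v_kd_k(\rho,\theta)+o(1),\qquad\mathrm{var}(R_k)=d_k(\rho,\theta)+o(1).\tag{B.3}
$$
Let $h_1$ and $h_2$ be the limiting averages of $\sinh\alpha_j^*$ and $1/g'(\alpha_j^*)$. Then $h_1=(\sinh1-2\sinh\frac12)/3>0.044$ and $0<h_2<5.1$.

**Lemma 4:** Uniformly over data-generating parameters $\gamma\in\mathcal B$, outside an event of negligible probability,
$$
\max_j|\tilde\alpha_j-\alpha_j|\le C\ell a,\qquad\frac Tq\sum_j\tilde\alpha_j=h_1-\omega h_2\,\nu(\rho,\theta)+o(1),\tag{B.4}
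$$
$$
\tilde\tau=\tau+o(1),\qquad\tilde\xi_k=\frac{c_kR_k}{2g'(\tau)}+O(\ell^{-2}),\tag{B.5}
$$
$$
4mg'(\tau)(\tilde\theta-\theta)=\psi(\rho,\theta)-g''(\tau)\sum_k\epsilon_k\tilde\xi_k^2+o(1).\tag{B.6}
$$

*Proof.* By Hoeffding's inequality, we may assume that every group proportion is within $\ell a$ of its mean, and that every pooled type III proportion is within $\ell a\delta^2$ of its mean. Then $\tilde\beta$ is the MLE, $\hat\nu=\nu+o(1)$, $\hat\psi=\psi+o(1)$, $|R_k|\le C\ell$, and
$$
\bar Y^{\rm III}_{kef}=g(\tau)+e\delta^2\theta g'(\tau)+O(\delta^3).
$$
We first solve the score equations with the fitted probabilities of the type II groups replaced by $1$. We call this solution $\bar\beta$, prove the expansions for it, and then compare it with the MLE.

*The coordinates $\alpha$.* The modified equations give
$$
\bar\alpha_j=g^{-1}(\bar Y_j-\omega\hat\nu/T).
$$
With $x_j\equiv\bar Y_j-g(\alpha_j)$, Taylor's theorem yields
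$$
\bar\alpha_j=\alpha_j+\frac{x_j-\omega\hat\nu/T+x_j^2\sinh\alpha_j}{g'(\alpha_j)}+O(\ell^3a^3).
$$
We have $\mathbb Ex_j=0$ and $\mathbb Ex_j^2=g'(\alpha_j)/T$. By Hoeffding's inequality, outside a further negligible event, the sums over $j$ of the terms in $x_j$ and $x_j^2$ are within $\ell\sqrt q=o(q/T)$ of their means. Also, $(T/q)\sum_j\alpha_j=\rho/(\omega M)=o(1)$. This proves (B.4) for $\bar\beta$. Since $\omega h_2\nu\le5.1\times4/1000$, it also shows that the fitted value of $\rho$ satisfies
$$
\omega M/50\le\bar\rho\le CM.\tag{B.7}
$$

*The remaining coordinates.* Let $r_{kef}$ be the fitted type III probability minus $\bar Y^{\rm III}_{kef}$. The modified equations are
$$
\sum_{k,e,f}r_{kef}=0,\qquad\sum_{k,e,f}e\,r_{kef}=\delta^2\hat\psi,\qquad\sum_ff\,r_{k\epsilon_kf}=\delta c_kR_k\quad(k\in[m]).
$$
In the unknowns $(\bar\tau-\tau,\delta^2\bar\theta,\delta\bar\xi)$, this is a smooth system of fixed dimension. Its Jacobian at zero is $g'(\tau)\,\mathrm{diag}(4m,4m,2,\dots,2)$, and its residual at zero is $O(\delta\ell)$. By the inverse function theorem, it has a solution of size $O(\delta\ell)$. A first-order expansion then gives
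$$
|\bar\tau-\tau|+\delta^2|\bar\theta|=O(\delta^2\ell^2),\qquad2g'(\tau)\delta\bar\xi_k=\delta c_kR_k+O(\delta^2\ell^2).
$$
Expanding the second equation to second order,
$$
4mg'(\tau)\delta^2(\bar\theta-\theta)+g''(\tau)\delta^2\sum_k\epsilon_k\bar\xi_k^2=\delta^2\hat\psi+O(\delta^3\ell^3).
$$
Since $\delta\le\ell^{-4}$, this proves (B.5) and (B.6) for $\bar\beta$.

*Comparison with the MLE.* We have $|\bar\theta|\le C\ell^2$ and $\sqrt{LT}|\bar\xi_k|\le C\sqrt T\ell^9=o(M)$. By (B.7), every type II predictor at $\bar\beta$ is at least $cM$. The actual score at $\bar\beta$ is therefore at most a polynomial multiple of $e^{-cM}$, which is negligible. By concavity of the log-likelihood and (B.1) on a neighborhood of $\bar\beta$, the distance $\|\tilde\beta-\bar\beta\|$ is negligible. ∎

Under $\beta^*$, the proof of Lemma 4 shows that the three types of groups contribute $O_p(q/T)$, $O_p(M^2)$ and $O_p(L)$ to $\|\mathbf X(\tilde\beta-\beta^*)\|^2$. As $N\le T^3$, the total is $O_p(N/T)$, which proves part 3. The bound (B.7) also justifies the first claim in Remark 2.

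#### B.3 Construction of the solutions

By Assumption 1, all coordinates of $\tilde\beta$ are polynomially bounded, so we may take expectations in Lemma 4. The expansions (B.4) and $\tilde\tau=\tau+o(1)$ then hold for the corresponding coordinates of $\pi(\gamma)$. Using (B.3), we also obtain, uniformly on $\mathcal B$,
$$
\pi_{\xi_k}=\frac{c_kd_kv_k}{2g'(\tau)}+o(1),
$$
$$
4mg'(\tau)(\pi_\theta-\theta)=\psi-g''(\tau)\sum_k\epsilon_k\Big\{\pi_{\xi_k}^2+\frac{c_k^2d_k}{4g'(\tau)^2}\Big\}+o(1).\tag{B.8}
$$

Now let $\tilde\beta$ be the estimate observed under $\beta^*$, and work on the event of Lemma 4. Let $\mathcal C$ be the operator that subtracts from a vector its average. Equation (2) holds if and only if the following continuous functions of $\gamma$ all vanish:
$$
\begin{aligned}
E_w&\equiv\mathcal C(\pi_\alpha-\tilde\alpha)&&=w+O(\ell a)\quad\text{in }\|\cdot\|_\infty,\\
E_\rho&\equiv\frac Tq\sum_j(\pi_{\alpha_j}-\tilde\alpha_j)&&=\omega h_2\{2m-\nu(\rho,\theta)\}+o(1),\\
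E_\tau&\equiv\pi_\tau-\tilde\tau&&=\tau-1+o(1),\\
E_{v_k}&\equiv\pi_{\xi_k}-\tilde\xi_k&&=\frac{c_kd_kv_k}{2g'(\tau)}-\tilde\xi_k+o(1),\\
E_\theta&\equiv4mg'(1)(\pi_\theta-\tilde\theta)+g''(1)\sum_k\epsilon_k(\pi_{\xi_k}^2-\tilde\xi_k^2).
\end{aligned}
$$
By (B.6) at $\beta^*$, the terms of $E_\theta$ involving $\tilde\theta$ and $\tilde\xi$ cancel up to $o(1)$. Since $d_k(0,\theta)=4g'(\kappa_k\theta)$, (B.8) gives
$$
|E_\theta-\Psi(\theta)|\le C_A\varepsilon_0+o(1),
$$
where $C_A$ does not depend on $\varepsilon_0$.

Fix $\varepsilon>0$. We check the signs of these functions on the faces of $\mathcal B$.

- The $\tilde\xi_k$ are bounded in probability by (B.3) and (B.5), while $d_k\ge4g'(3/2)$. We can thus choose $A$, independently of $\varepsilon_0$, so that with probability at least $1-\varepsilon-o(1)$, each $E_{v_k}$ has the sign of $v_k$ when $v_k=\pm A$.
- We then choose $\varepsilon_0$ so small that $C_A\varepsilon_0<\min_j|\Psi(j/J)|$. By (B.2), $E_\theta$ has sign $(-1)^j$ when $\theta=j/J$, for large $T$.
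- We have $\nu(0,\theta)=2m$ for every $\theta$, and $\nu$ is strictly decreasing in $\rho$. So $E_\rho$ has the sign of $\rho$ when $\rho=\pm\varepsilon_0$. Likewise, $E_\tau$ has the sign of $\tau-1$ when $\tau=1\pm\varepsilon_0$.

Fix $j\in[J]$ and restrict $\mathcal B$ to $\theta\in[(j-1)/J,j/J]$. Replace $E_\theta$ by $(-1)^jE_\theta$. Each scalar coordinate $x\in\{\rho,\tau,v_1,\dots,v_m,\theta\}$ now has $E_x>0$ on its upper face and $E_x<0$ on its lower face.

We conclude as in the Poincaré–Miranda theorem. Map $w$ to $w-E_w$, and map each scalar coordinate $x$ to the point of its interval nearest to $x-E_x$. Since $\ell a=o(T^{-1/4})$, this is a continuous map of a compact convex set into itself, and it has a fixed point by Brouwer's theorem. The sign conditions exclude the endpoints of every scalar coordinate, so all the functions vanish at this point. It is therefore a solution of (2) in $\Theta_2$, with $(j-1)/J<\theta<j/J$.

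The same event works for all $j\in[J]$. Since the design does not depend on $\varepsilon$, letting $\varepsilon\downarrow0$ proves part 1. ∎
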